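\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\runningtitle}[1]{\medskip\noindent\textbf{\boldmath #1:}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tp}{\tilde p}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\band}{band}
\DeclareMathOperator{\fin}{in}
\DeclareMathOperator{\fout}{out}

\title{Weighted Hierarchical $b$-Matching\\ Below the Exponent $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hierarchical $b$-matching is a multiset of edges that respects a capacity on every edge and a bound on the total degree of every set in a laminar family of vertex sets. Emek, Kutten, Shalom and Zaks find one of maximum cardinality in time $O(|V||E|)$, and ask about the weighted case. We give a deterministic algorithm that finds one of maximum weight in time $O(|V|)+C^{7/5+o(1)}\log^2W$, where $C$ is the sum of the edge capacities and the weights are integers of magnitude at most $W$. The degree bounds and the depth of the hierarchy are arbitrary. For unit capacities and polynomially bounded weights, this is polynomially faster than the earlier unweighted bound. The main step is an algorithm for ordinary maximum weight matching, in general graphs with $n$ vertices and $m\ge n$ edges, that runs in time $m^{1+o(1)}n^{2/5}\log^2W$. The known scaling algorithms have a factor $m\sqrt n$.
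\end{abstract}

\section{Introduction}\label{sec:intro}
A matching is a set of pairwise disjoint edges. Edmonds showed how to find one of maximum cardinality, and one of maximum weight, in polynomial time \cite{Ed65a,Ed65b}. In a graph with $n$ vertices and $m$ edges, the cardinality problem is solved in time $O(m\sqrt n)$ in \cite{MV80}, and recently in randomized time $n^{2+o(1)}$ \cite{LLZ26} and $(n+m)^{1+o(1)}$ \cite{OAI26}. For integer weights of magnitude at most $W$, the scaling algorithm of Gabow and Tarjan \cite{GT91} is refined in \cite{DPS18} to run in time $O(m\sqrt n\log(nW))$. As far as we know, this is the best bound in the literature whose dependence on $W$ is polylogarithmic. The algebraic algorithm of \cite{CGS15} depends linearly on $W$.

In a $b$-matching, a vertex $v$ may meet up to $b_v$ edges. The weighted problem is treated in \cite{Pul73,Ans87,Gab18}, and by scaling in \cite{DHZ20,Gab23}. Emek, Kutten, Shalom and Zaks \cite{EKSZ19} add a bound on the total degree of every set of a laminar family, which models the nested budgets of an organization. Their main theorem finds such a hierarchical $b$-matching of maximum cardinality in time $O(|V||E|)$. The weighted case is their first open problem. It is known to be polynomial: see Madarasi \cite{Mad21}, and the reduction of laminar matroid parity to $b$-matching by Kaparis, Letchford and Mourtos \cite{KLM20}. Since it contains weighted matching, an exponent below $3/2$ on sparse graphs requires progress on that classical problem.

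In this work we obtain the exponent $7/5$ for both problems, deterministically and for integer weights.
\begin{itemize}
\item A maximum weight matching can be found in time $m^{1+o(1)}n^{2/5}\log^2W$, where $m\ge n$ (Theorem~\ref{thm:matching}).
\item A maximum weight hierarchical $b$-matching can be found in time $O(|V|)+C^{7/5+o(1)}\log^2W$, where $C$ is the total edge capacity (Theorem~\ref{thm:main}).
\end{itemize}
If each edge may be used once, or a bounded number of times on average, then $C^{7/5}=O(|E||V|^{4/5})$. For polynomially bounded weights we then solve a more general problem than \cite{EKSZ19} in less time. For large edge capacities our bound does not subsume theirs.

The algorithm is a primal-dual blossom algorithm. Its scaling framework is that of Duan, Pettie and Su \cite{DPS18}. In place of an alternating forest it keeps a fractional assignment of odd to even blossoms. The cardinality algorithm of \cite{OAI26} has a similar state. It too grows only where there is spare capacity, shrinks minimal sets of surplus one, discards overloaded parts, and explores locally by means of flows. We maintain the assignment with the minimum-ratio cycle structure of \cite{CKLMP24}, and keep it close to a balanced one in the sense of \cite{Fuj80,BHR19}.

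The new ingredients concern the dual variables. We move only the blossoms whose spare capacity exceeds a threshold, and we slide the threshold so that few blossoms are near it on average. We also show how to expand an odd blossom that is assigned fractionally. As a result, $K$ dual adjustments cost $m^{1+o(1)}K^{2/3}$ instead of $mK$.

Section~\ref{sec:prelim} contains the definitions and the results that we quote. Section~\ref{sec:reduction} reduces the problem to weighted matching. Section~\ref{sec:flows} develops the flow machinery, Section~\ref{sec:phase} applies it to one phase of the primal-dual method, and Section~\ref{sec:scaling} completes the algorithm. Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:prelim}
\runningtitle{Sets}
A family $\cl$ of subsets of $V$ is \emph{laminar} if any two of its members are disjoint or nested. We assume that it contains $V$ and all singletons, and that it is given as a rooted tree. For a function $f$ and a set $S$ we write $f(S)=\sum_{v\in S}f_v$.

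\runningtitle{Hierarchical $b$-matching}
Let $G=(V,E)$ be a simple graph, with positive integers $c_e$ for $e\in E$ and $b_S$ for $S\in\cl$. An \emph{H-matching} is a multiset of edges in which every $e$ occurs at most $c_e$ times, and the degrees of the vertices of every $S\in\cl$ sum to at most $b_S$. We put $C=c(E)$.

\medskip\noindent\fbox{\begin{minipage}{0.97\linewidth}
\textsc{Max Weight H-matching}\\
\textbf{Input:} $(G,\cl,b,c)$ and integer edge weights of magnitude at most $W$, where $W\ge2$.\\
\textbf{Output:} An H-matching of maximum total weight.
\end{minipage}}\medskip

Arithmetic on integers of $O(\log(|V|CW))$ bits takes unit time.

\runningtitle{Covers and duals}
Consider a graph with integer costs, in which each of the $n$ vertices also has a \emph{half-edge}, that is, an edge with a single end. Let $m\ge n$ be the number of edges, half-edges included. A \emph{cover} is a set of edges that meets every vertex exactly once. The minimum cost of a cover is denoted by $\mathrm{opt}$. For a vertex set $B$, let $\vol(B)$ be the number of edge ends in $B$.

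A \emph{blossom} is a single vertex, or the union of an odd number $\ell\ge3$ of disjoint blossoms, its \emph{children}, joined in a cycle by $\ell$ edges. We call $\ell$ its \emph{length}. A \emph{dual} consists of a partition of the vertices into blossoms, called \emph{nodes}, and an integer $y_B$ for each node and each of its descendants. The \emph{slack} of an edge is its cost minus the sum of $y_B$ over the blossoms that contain exactly one of its ends. An edge is \emph{tight} if its slack is at most $1$. We require that all slacks be nonnegative, that $y_B\ge0$ when $|B|>1$, and that the edges of the cycles be tight. We put $|y|=\sum_By_B$ and $Y(v)=\sum_{B\ni v}y_B$. A cover has an edge leaving every odd set, so $|y|\le\mathrm{opt}$.

A \emph{partial solution} is a set of tight edges such that every node contains at most one of their ends. A node that contains none is \emph{exposed}. To \emph{solve} an instance is to find a dual and a partial solution without exposed nodes. The latter extends along the cycles to a cover of cost at most $|y|+n$.

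\runningtitle{Known results}
We use Edmonds' search in the implementation of \cite{GMG86}. Because edges of slack $1$ count as tight, every dual change can be rounded down to an integer. A tight half-edge at an even node ends the search with an augmentation, and so does reaching a node matched by its half-edge.

\begin{lemma}[\cite{Ed65b,GMG86}]\label{lem:search}
Given a dual and a partial solution with an exposed node, a dual and a partial solution with fewer exposed nodes can be found in time $O(m\log m)$.
\end{lemma}

A graph is \emph{factor-critical} if deleting any one vertex leaves a graph with a perfect matching. Given one such matching, one unweighted search turns the graph into a blossom \cite{Ed65a}. Maximum flows and minimum cuts with polynomially bounded integer capacities can be computed deterministically in almost-linear time \cite{BCKLPPSS23}. Finally, we need the following data structure.

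\begin{theorem}[{\cite[Theorems 3.5 and 3.8]{CKLMP24}}]\label{thm:solver}
There are $\kappa=m^{-o(1)}\le1$ and a deterministic data structure, with parameters $0<\Gamma\le\kappa\xi$, that maintains a flow on a multigraph under edge insertions and deletions. An edge is inserted with a flow value, a gradient $g_e$ and a length $\ell_e>0$, and its flow can be read at any time. Write $\|h\|=\sum_e\ell_e|h_e|$. On request, the structure either certifies that $g^\top h\ge-\|h\|/4$ for all circulations $h$, or adds a circulation $h$ with $g^\top h=-\Gamma\le-\kappa\|h\|$. It reports the edges whose flow has changed by $\xi/\ell_e$ since their insertion. If the size of the graph, all magnitudes, and the reciprocals of the lengths and parameters are $m^{O(1)}$, then each operation takes $m^{o(1)}$ amortized time.
\end{theorem}

We assume that $m$ exceeds a large constant, since smaller instances are solved by Lemma~\ref{lem:search}. Very small graphs given to the structure are padded to size $2^{\sqrt{\log m}}$, so that the numbers are quasipolynomial in their size.

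\section{Weighted Hierarchical $b$-Matching}

\subsection{A reduction to weighted matching}\label{sec:reduction}

\begin{lemma}\label{lem:reduction}
\textsc{Max Weight H-matching} reduces, in time $O(|V|+C\log^3C)$, to finding a minimum cost cover in a graph of size $O(C\log^3C)$ with costs $O(CW)$.
\end{lemma}
\begin{proof}
Drop the edges of nonpositive weight, and make $c_e$ copies of every other edge $e$. Let $n_S$ be the number of ends of copies in $S\in\cl$, and drop the sets with $n_S=0$. Replace $b_S$ by the minimum of $n_S$ and all $b_{S'}$ with $S'\supseteq S$. Now $b$ is monotone under inclusion.

Split the tree of $\cl$ into paths by joining every set to a child with the largest $n_S$. Give each path $S_1\subset\dots\subset S_k$ an ordered list of $b_{S_k}$ \emph{slots}. The \emph{inputs} of the singleton $S_1$ are its ends. The inputs of $S_j$, $j>1$, are the slots of the paths that start at its other children. Add an arc from each input of $S_j$ to each of the first $b_{S_j}$ slots of the path.

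A set of ends obeys all bounds if and only if it can be linked to the slots of the root path by vertex-disjoint paths. Indeed, the paths from the ends in $S_j$ must all pass through $b_{S_j}$ slots. Conversely, working upwards, assign the used inputs in order of $j$ to the first vacant slots.

An end lies in the top set of $O(\log C)$ paths, so there are $O(C\log C)$ slots. Split every prefix of slots into $O(\log C)$ dyadic intervals. For each interval, replace the complete bipartite graph from the inputs that use it by a Bene\v s network \cite{Ben64}. On $k$ terminals this is an acyclic digraph of size $O(k\log k)$ that realizes every matching by disjoint paths. We obtain an acyclic digraph of size $O(C\log^3C)$ with the same linkable sets.

Now represent an end $q$ by one vertex $q^+$, and any other vertex $q$ of the digraph by an edge $q^-q^+$. An arc $qr$ becomes an edge $q^+r^-$. These edges cost $0$. Join the two ends of each copy by an edge whose cost is its weight. The half-edge at $q^+$ costs $0$ if $q$ is a slot of the root path, and all other half-edges cost $CW+1$. A cover that avoids the expensive half-edges consists of some copies together with a linking of the ends of all other copies. Such a cover exists, and its cost is the weight of the copies omitted from an H-matching.
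\end{proof}

\subsection{Balanced flows}\label{sec:flows}
A \emph{network} is an acyclic digraph in which each node $v$ has a \emph{supply} $d_v$ and a \emph{mass} $w_v\ge1$ that is at least its in-degree. Some arcs are \emph{active} and carry a flow $x_e>0$. The others carry none. A set is \emph{closed} if no arc leaves it. Write $\fin(S)$ and $\fout(S)$ for the flow entering and leaving $S$, and put $z_v=d_v+\fout(v)-\fin(v)$. Then
\begin{equation}\label{eq:z}
z(S)=d(S)+\fout(S)-\fin(S).
\end{equation}
Let $L=\log^2m$. Given parameters $\Delta\le1$ and $\eta\le\Delta/L$, set
\[
\sigma=\kappa\eta/L^3,\qquad \mu=\sigma^2 .
\]
The \emph{level} $p_v$ is $z_v/w_v$ truncated to $[0,\Delta]$. An active arc may carry a \emph{toll} $\tau_e\in[0,\Delta]$, which is $0$ unless we say otherwise. The \emph{energy} is
\[
\Phi=\sum_vw_v\,\psi(z_v/w_v)+\sum_{e\text{ active}}\Bigl(\mu\ln\frac{\sigma}{x_e}-8\mu+\tau_ex_e\Bigr),
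\]
where $\psi(\lambda)=\frac12\max\{0,\Delta-\lambda\}^2$ for $\lambda\ge0$, and $\psi(\lambda)=\frac12\Delta^2-\Delta\lambda$ for $\lambda<0$. The function $\psi$ is convex and $\Delta$-Lipschitz. The derivative of the term of $v$ with respect to $z_v$ is $p_v-\Delta$.

In our applications the total mass, the supplies, $1/\sigma$ and $\Phi$ are at most $m^{O(1)}$. So are the flows: in an acyclic network a larger flow forces a comparable negative value of $z$, whose energy grows linearly. Hence the term of each arc is at least $-O(\mu\log m)$.

\runningtitle{Balancing}
Apply Theorem~\ref{thm:solver} to the active arcs and to edges that carry $z_v$ from a ground vertex to each $v$. Let $\tilde x,\tilde z$ be the values at the time of insertion. The gradients are those of $\Phi$ at these values. An arc has length $\mu/\tilde x_e$, and a ground edge has length $\sigma$. Take $\xi=\kappa\mu/100$ and $\Gamma=\kappa\xi$, and reinsert every edge that is reported or modified. Each node also keeps an \emph{estimate} $\tp_v$. It is reset to the level given by $\tilde z_v$ whenever the two differ by more than $\sigma/2$, so $|\tp_v-p_v|\le\sigma$.

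To \emph{balance} is to perform the first applicable move below, until none applies.
\begin{enumerate}
\item If an active arc has $\tilde x_e<\mu/(16\Delta)$, double its flow.
\item If the structure finds a circulation, add it.
\item If an active arc has $\tilde x_e\le \exp(-13)\sigma$, deactivate it.
\item If an inactive arc $av$ has $\tp_a\le0.999\Delta$ and $\tp_a<\tp_v+4\sigma$, activate it with flow $\sigma$.
\end{enumerate}

\begin{lemma}\label{lem:balance}
If balancing lowers $\Phi$ by $D$, then it makes $O(D/(\kappa^2\mu))$ moves, whose total $\ell_1$-change of $z$ is $O(D/(\kappa\sigma))$. Afterwards there are potentials $P$ with $|P_v-p_v|\le\sigma$ such that, for some $\gamma=O(\sigma)$,
\begin{enumerate}[i)]
\item every active arc $e=av$ has $0<P_a-P_v+\tau_e\le2\mu/x_e\le\gamma$;
\item every inactive arc $av$ with $P_a\le0.998\Delta$ has $P_v\le P_a$.
\end{enumerate}
\end{lemma}
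\begin{proof}
Move 1 changes $\Phi$ by at most $2\Delta x_e-\mu\ln2\le-\mu/3$. During move 2, every flow stays within $2\xi/\ell_e$ of its stored value, so the true gradient is within $\kappa\ell_e/25$ of the stored one. Thus $\Phi$ falls by at least $\Gamma/2$, while $z$ changes by at most $\Gamma/(\kappa\sigma)$.

When the structure finds no circulation, give each edge the weights $\ell_e/4\pm g_e$ in its two directions. There is no negative cycle, so there are potentials whose differences agree with $g_e$ up to $\ell_e/4$. Normalize the potential of the ground to $\Delta$. Then $|P_v-p_v|\le\sigma$, and $0<P_a-P_v+\tau_e\le2\mu/x_e$ on active arcs.

Move 3 is made in such a state. The node terms and the toll therefore rise by at most $2\sigma x_e+x_e^2\le\mu$ in total, and the rest of the removed term is at least $4\mu$. Move 4 raises the node terms by at most $6\sigma^2+\sigma^2$ and adds the term $-8\mu$. Moves 1, 3 and 4 change $z$ by $O(\sigma)$ each. The two remaining claims hold because moves 3 and 4 no longer apply.
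\end{proof}

For $\Delta/8\le\theta\le0.995\Delta$, let $T(\theta)$ be the largest closed set that minimizes $d(S)-\theta w(S)$. Let $\band(\theta)=\{v:|\tp_v-\theta|\le2\eta\}$. The next lemma says that the levels determine $T(\theta)$ outside this band.

\begin{lemma}\label{lem:level}
Let $T=T(\theta)$. After balancing, the following hold.
\begin{enumerate}[i)]
\item $P_v\le\theta+L\sigma$ for $v\in T$, and $P_v\ge\theta-L\sigma$ for $v\notin T$. This remains true if the arcs entering $T$ carry tolls and are excluded from move 4.
\item $T\cap\band(\theta)$ is found by a minimum cut computation of size $O(w(\band(\theta)))$.
\item $\fin(T)=O(L\sigma)\,w(\band(\theta))$, and the active arcs entering $T$ have both ends in the band.
\end{enumerate}
\end{lemma}
\begin{proof}
i) For $s\le\theta-2\sigma$ let $S_s=\{v\notin T:P_v\le s\}$. The set $T\cup S_s$ is closed, so $d(S_s)\ge\theta w(S_s)$. Also $z(S_s)\le(\theta-\sigma)w(S_s)$. By \eqref{eq:z}, $\sigma w(S_s)\le\fin(S_s)$. An active arc $e=av$ enters $S_s$ only if it has no toll and $P_v\le s<P_a$. It therefore contributes at most $2\mu$ to the integral of $\fin(S_s)$ over $s$. Integrating over $[s-4\sigma,s]$, and bounding in-degrees by masses, gives $w(S_{s-4\sigma})\le w(S_s)/2$. So $S_s$ is empty for some $s=\theta-O(\sigma\log m)$.

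For $\theta+2\sigma\le s\le0.998\Delta$ let $S'_s=\{v\in T:P_v>s\}$. The set $T\setminus S'_s$ is closed, so $d(S'_s)\le\theta w(S'_s)$, and \eqref{eq:z} gives $\sigma w(S'_s)\le\fout(S'_s)$. The head of an active arc leaving $S'_s$ lies in $S'_{s-\gamma}$. The same integration gives $w(S'_{s+4\sigma})\le w(S'_{s-\gamma})/2$, which proves the other bound.

ii) By i), only the nodes with $|\tp_v-\theta|\le\eta$ are undecided. An arc $av$ constrains them only if $\tp_a\le\theta+\eta$ and $\tp_v\ge\theta-\eta$. Then $P_v\le P_a$, so $v$ is in the band. Finding the best closed set is a standard minimum cut problem.

iii) By i) and Lemma~\ref{lem:balance}, both ends of an active arc entering $T$ have potentials within $L\sigma+\gamma$ of $\theta$. Let $s$ range over an interval of length $\sigma$ starting at $\theta+L\sigma+\gamma$, and define $S_s$ as above. It lies in the band and contains the tails of all these arcs. Hence
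\[
\fin(T)\le\fout(S_s)=z(S_s)-d(S_s)+\fin(S_s)\le O(L\sigma)\,w(S_s)+\fin(S_s).
\]
The average of $\fin(S_s)$ is at most $2\sigma\,w(\band(\theta))$.
\end{proof}

Balancing also finds small closed sets without reading the whole graph.

\begin{lemma}\label{lem:local}
Let an acyclic digraph of bounded degree be given by an oracle, with values in $[0,m^{O(1)}]$ on its nodes and arcs. Let $u(Z)$ be the total value of the nodes of $Z$ and the arcs entering $Z$. Given a node $s$, $r\in\{1,2\}$ and $k\le m^{O(1)}$, one can in time $k\,m^{o(1)}$ either find a closed set $Z'\ni s$ with $u(Z')<r+\frac12$, or conclude that no closed set $Z\ni s$ has $|Z|\le k$ and $u(Z)\le r+\frac14$.
\end{lemma}
\begin{proof}
Build a separate network with $\Delta=\varepsilon/k$, for a small constant $\varepsilon$, and $\eta=\Delta/L$. Raise all arc values to at least $\sigma$. Each node enters the network with a constant mass $w$ and supply $\Delta w$. Start with $s$ alone, and subtract $r+\frac12$ from its supply.

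Repeatedly balance, and \emph{explore} a node $v$ that has $\tp_v<\Delta/2$ and was not explored before. To explore $v$, add all its arcs and neighbours, and add its value to its supply. Then, for every arc $av$, move the value of the arc from $d_a$ to $d_v$ and add the same amount to its flow. This does not raise $\Phi$, and it changes $z$ only at $v$.

Suppose that $k'$ nodes have been explored. Balancing has lowered $\Phi$ by $O(\Delta+k'\mu\log m)$. It has lowered $z$ by at least $\Delta/4$ at each of these nodes other than $s$. By Lemma~\ref{lem:balance},
\[
(k'-1)\Delta/4\le O\bigl((\Delta+k'\mu\log m)/(\kappa\sigma)\bigr).
\]
Since $\sigma\log m/\kappa=o(\Delta)$, we get $k'=O(1/(\kappa\sigma))$, and the total time is $k\,m^{o(1)}$.

At the end compute $T=T(\Delta/4)$. By Lemma~\ref{lem:level} all its nodes are explored. So $T$ is closed in the given digraph, and $d(T)$ equals $u(T)+\Delta w(T)$, minus $r+\frac12$ if $s\in T$. If $Z$ exists, its part in the network is closed and has supply at most $u(Z)+O(\varepsilon)-r-\frac12<0$. Then $d(T)<\Delta w(T)/4$, which forces $s\in T$ and $u(T)<r+\frac12$. We return $T$ if it has these two properties.
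\end{proof}

\subsection{One phase of the primal-dual method}\label{sec:phase}
This section proves the following lemma. A \emph{dual step} changes $y_B$ by at most $1$ on every node $B$, and on no other blossom.

\begin{lemma}\label{lem:phase}
Suppose we are given a dual with $\mathrm{opt}-|y|\le6n$ and a partial solution with $t\ge1$ exposed nodes. In time $m^{1+o(1)}(n/t)^{2/3}$, the number of exposed nodes can be reduced by a constant factor without decreasing $|y|$. The values of $y$ change only through $O(n/t)$ dual steps.
\end{lemma}

For a small constant $\alpha\le1/200$, fixed at the end, put
\[
\Delta=\alpha t/m,\qquad \rho=\bigl\lceil(6n/(\alpha t))^{1/3}\bigr\rceil,\qquad \eta=\Delta/(\rho L).
\]

\runningtitle{The state}
Each node is \emph{even}, \emph{odd} or \emph{free}. The partial solution is stored only on the free nodes. The even and odd nodes form a network, with supplies $+1$ and $-1$ respectively. Some edge ends in even nodes are \emph{registered}. The arcs are the tight edges from an odd node to a registered end. Odd nodes have mass $100$. The mass of an even node $v$ is at least $100$, at least its number of registered ends, and $O(\vol(v))$. So the total mass is at most $\beta m$ for a constant $\beta$. We call a unit of mass a \emph{token}.

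We maintain the invariant
\begin{equation}\label{eq:hall}
d(S)\ge0\quad\text{for every closed set }S.
\end{equation}
By Hall's theorem, the odd nodes can then be matched along arcs. The state thus represents a partial solution whose number of exposed nodes is the total supply plus the number of unmatched free nodes. Initially the exposed nodes are even with mass $100$, all others are free, and $\Phi=0$.

A balanced state is \emph{clean} if $\tp_v\ge\Delta/10$ for all $v$. An even node is \emph{hot} if $\tp_v\ge0.98\Delta$.

\runningtitle{Ranks}
In this paragraph and in Lemmas~\ref{lem:rank}--\ref{lem:critical}, the state is clean and only active arcs are considered. By \eqref{eq:z}, a nonempty closed set $S$ has
\begin{equation}\label{eq:surplus}
d(S)\ge z(S)\ge\Delta w(S)/11,\qquad\text{and hence}\qquad d(S)\ge1.
\end{equation}
Let $Z$ be closed, and let $U_1,\dots,U_j$ be nonempty sets of even nodes of $Z$. A subfamily is \emph{independent in $Z$} if it has distinct representatives that are missed by some matching of all odd nodes of $Z$. Regard the $U_i$ as additional odd nodes. Then this is a contraction of a transversal matroid, and by the defect form of Hall's theorem its rank is
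\begin{equation}\label{eq:rank}
\min\bigl\{d(S)+|\{i:U_i\not\subseteq S\}| : S\subseteq Z\text{ closed}\bigr\}.
\end{equation}
By \eqref{eq:surplus} it has no loops. The function in \eqref{eq:rank} is submodular, so it has a unique minimal minimizer. Two even nodes are \emph{parallel} if their singletons have rank $1$. Below, $Z$ is the whole network, or the network without one odd node $B$, unless specified. Each $U_i$ is a single node or the set of heads of a range of arcs of $B$.

\begin{lemma}\label{lem:rank}
Suppose that the rank is at least $r\in\{1,2\}$. Whether it equals $r$ can be decided in time $(j+1/\Delta)m^{o(1)}$. If it does, the minimal minimizer $X$ is found in time $(j+k)m^{o(1)}$. Here $k$ counts the arcs inside $X$ and the arcs of $B$ that define sets $U_i\subseteq X$.
\end{lemma}
\begin{proof}
Subdivide every arc. Join the subdividing nodes to their common head by a balanced binary in-tree, and to their common tail by a balanced binary out-tree. The value of a tree arc is the sum of $\tilde x$ over the leaves below it. These trees are maintained throughout the phase. An original node has value $\tilde z$. If $B$ is omitted, then so is its tree, and the nodes subdividing its arcs get the values $\tilde x_e$. Add a node for each $U_i$, with an out-tree of value $0$ to its node or arcs. Join these $j$ nodes to a new node $s$ by an in-tree whose arc values count the leaves below.

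Let $Z'\ni s$ be closed in this digraph. Its original nodes form a closed set $S$. By \eqref{eq:z}, $u(Z')$ is at least $0.95$ times the value of $S$ in \eqref{eq:rank}. Conversely, if the rank is $r$, take the closure of $s$, $X$ and the nodes of the sets $U_i\subseteq X$. It has $O((j+k)\log m)$ nodes and value at most $1.05r$. Also $k\le w(X)=O(1/\Delta)$ by \eqref{eq:surplus}. Apply Lemma~\ref{lem:local} with doubling size bounds. Any set that it returns yields a minimizer $S$, by integrality. We extract $X\subseteq S$ by a minimum cut.
\end{proof}

Let $B$ be an odd node with $|B|>1$. We call its active arcs \emph{entries}. The children that carry entries cut the cycle of $B$ into \emph{gaps}. The number $j$ of gaps with an odd number of edges is odd. These gaps divide the entries into $j$ \emph{groups}, in cyclic order. Let $U_i$ be the set of heads of group $i$, and take ranks in the network without $B$. A closed set $S\not\ni B$ that contains all the heads has $d(S)\ge2$, since $S\cup\{B\}$ is closed. So the rank is at least $2$ when $j\ge3$.

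\begin{lemma}\label{lem:triple}
If the groups have rank at least $3$ in a closed set $Z\not\ni B$, then there are three entries with independent heads whose children cut the cycle into three paths of odd length. They are found by $O(\log m)$ rank tests.
\end{lemma}
\begin{proof}
It suffices to find three independent groups whose cyclic differences are odd. Each can then be reduced to one entry by repeated halving. Binary search gives two consecutive independent groups, say $0$ and $1$, and a group $l\in\{2,\dots,j-1\}$ outside their span. If $l$ is even, take $\{0,1,l\}$. Otherwise the same applies if $l-1$ or $l+1$ is outside the span, so assume that both are inside. If $\{0,l,l+1\}$ and $\{1,l-1,l\}$ are both dependent, then $l+1$ is parallel to $0$ and $l-1$ is parallel to $1$. In that case $\{l-1,l,l+1\}$ is independent. All three triples have odd differences.
\end{proof}

\runningtitle{The steps}
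In a clean state we perform the first applicable step below.
\begin{description}
\item[Feed.] If a hot node $v$ has $w_v<10^4\vol(v)+200$, add one token to it. If a hot node has reached this mass and has unregistered ends, register all of them.

\item[Expand.] Let $B$ be an odd node with $|B|>1$ and $y_B=0$. If $j\ge3$ and the rank is $2$, let $X$ be the minimal minimizer.
\begin{enumerate}[(a)]
\item If $j=1$, the children inside the odd gap become free and are matched along the cycle. The remaining path is \emph{laid out}.
\item If the rank is at least $3$, \emph{augment} along the three entries of Lemma~\ref{lem:triple}. All children become free, and the other children are matched along the cycle.
\item If $d(X)=2$, then $X$ contains all heads. \emph{Shrink} $X$ together with the children of $B$.
\item If $d(X)=1$, then $X$ contains the heads of all groups but one. Let $\Pi$ be the path of the cycle from the first to the last entry of these $j-1$ groups. Shrink $X\cup\Pi$ and add $100$ tokens to it. Lay out the rest of the cycle. A cycle edge from one of its ends to $\Pi$ serves as an additional entry, carrying the total flow of the $j-1$ groups.
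\end{enumerate}

\item[Scan.] Let $e$ be a tight edge leaving a hot node $u$, whose other end is not in an odd node.
\begin{enumerate}[(a)]
\item If $e$ is a half-edge, or leads to a free node that is unmatched or matched by a half-edge, augment along $e$. The old half-edge, if any, is dropped.
\item If $e$ leads to a free node $a$ matched to a node $v$, \emph{grow}: make $a$ odd and $v$ even, and move $100$ tokens from $u$ to each. Put $x_{au}=200p_u$ and $x_{av}=1-100p_u$.
\item If $e$ leads to an even node $v$, augment along $e$ if $u$ and $v$ are independent. Otherwise shrink the minimal minimizer $X$ for $\{u\},\{v\}$.
\end{enumerate}

\item[Adjust.] In the $i$-th such step let $\theta=0.99\Delta+10\eta\,(i\bmod\rho)$ and $T=T(\theta)$. The nodes of the network outside $T$ become \emph{live}, and all other nodes \emph{dead}. Put the toll $3L\sigma$ on the active arcs entering $T$, and balance with all arcs entering $T$ excluded from move 4. Then add $1$ to $y$ on the live even nodes, and subtract $1$ on the live odd nodes.
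\end{description}

To \emph{augment} is to record the given edges as matched and set the supplies of their even ends to $0$.

To \emph{shrink} is to form a blossom, with dual $0$ on all new blossoms, and make it an even node. Masses are added, and the arcs that enter it keep their flows.

To \emph{lay out} a path $a_0,v_1,a_1,\dots,v_k,a_k$, make the $a_i$ odd and the $v_i$ even, each with mass $100$. By the parities of the gaps, all entries are at nodes $a_i$. They keep their flows, say $f_i$ in total at $a_i$, and $\sum_if_i=1+z_B\ge1$. With $s_i=\min\{1,f_0+\dots+f_{i-1}\}$, give the arc $a_{i-1}v_i$ the flow $1-s_i$ and the arc $a_iv_i$ the flow $s_i$. Then $z\ge0$ on the whole path. Finally, deactivate the new arcs whose flow is less than $\sigma$. The heads of all new arcs, here and in a growth, are registered.

After each step we balance. If the state is not clean, we \emph{release} a set and balance again. To do so, choose $\theta\in[\Delta/8,\Delta/4]$ such that the mass of $\band(\theta)$ is at most the mass of the nodes with smaller estimates. One of $O(\log m)$ disjoint bands qualifies, since otherwise the mass would double at each. Let $T=T(\theta)$. Match its odd nodes to its even nodes of supply $1$ by a maximum flow, make all its nodes free, and unregister their ends. This leaves $d(T)\le\Delta w(T)/4$ free nodes unmatched. Among the formerly even nodes, repeatedly replace any nontrivial blossom of dual $0$ by its children, matching them along the cycle.

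The phase ends at the first clean state whose total supply is at most $(\beta+1)\Delta m$. We then match all odd nodes by a maximum flow.

\begin{lemma}\label{lem:critical}
Every set that is shrunk spans a factor-critical graph of tight edges on its nodes and children.
\end{lemma}
\begin{proof}
If $d(X)=1$, then $X$ without any one even node has a perfect matching, by \eqref{eq:surplus}. For an odd node $a\in X$, the set $X-a$ is closed and contains no minimizer. In Scan (c), $u$ and $v$ are therefore independent in $X-a$, and $e$ completes a perfect matching. This settles that case.

For the other cases we use an observation. Let a path with an even number of nodes have entries at both ends, and suppose that the heads of its entries are not all parallel. Then some entry at an odd position and some entry at a later even position have independent heads. Indeed, take one entry at each end. If their heads are parallel, replace one of them by an entry of the same parity whose head is not parallel to theirs. Deleting the two positions leaves a perfectly matchable remainder.

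In Expand (d), $\Pi$ has an even number of nodes, so an even node of $X$ can be deleted. If a node of $\Pi$ is deleted, one of the remaining pieces is odd and contains an end of $\Pi$. We match this end along an entry. If an odd node $a$ is deleted, the heads are not all parallel in $X-a$, by minimality, and the observation applies.

In Expand (c), no closed set of supply $1$ contains the heads of $j-1$ groups, since it would be a minimizer that does not contain $X$. If an even node is deleted, match an entry whose head is not parallel to it. If an odd node $a$ is deleted, the groups have rank $3$ in $X-a$, and Lemma~\ref{lem:triple} applies. Finally, delete a child and number the remaining path from $1$. The entries before the first one at an odd position, those after the last one at an even position, and those at the deleted child all lie in one group. The heads of the other entries are therefore not all parallel, and the observation applies to the subpath that they span.
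\end{proof}

\begin{lemma}\label{lem:correct}
The steps maintain a dual and the invariant \eqref{eq:hall}, and one release restores a clean state. An augmentation reduces the number of exposed nodes, and nothing else changes it. There are at most $6n/(\alpha t)\le\rho^3$ adjustments.
\end{lemma}
\begin{proof}
Feeding, growing, shrinking and laying out leave a flow with $z\ge0$, which proves \eqref{eq:hall}. After an augmentation it follows from independence. The claim on exposed nodes follows by counting supplies.

Let $T=T(\theta)$ be released. It contains every node of supply $0$, and such a node has $z\le0$, so it does trigger a release. A nonempty closed set $S$ of the remaining network has $d(S)>\theta w(S)$, since $S\cup T$ was closed. So \eqref{eq:hall} holds, and the state is clean after balancing, by Lemma~\ref{lem:level}.

Consider an adjustment. By Lemma~\ref{lem:level} the live even nodes are hot when it starts. No other step applies, so each tight edge leaving such a node is an arc, whose tail is live because $T$ is closed. Every other edge leaving it has slack at least $2$. Every nontrivial odd node has $y\ge1$. Hence the new $y$ is a dual.

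After the tolled balancing, an active arc $av$ entering $T$ would have $P_a-P_v+3L\sigma\ge L\sigma>\gamma$, by Lemma~\ref{lem:level}. So there is none. The arcs that do not enter $T$ keep their slacks, and so do the matched edges between free nodes. If $S$ is closed afterwards, then $S\cap T$ and $S\cup T$ were closed before. Thus $d(S)=d(S\cap T)+d(S\cup T)-d(T)\ge0$.

Finally, $|y|$ rises by the total supply minus $d(T)$. As $d(T)\le\Delta\beta m$, this is at least $\Delta m=\alpha t$.
\end{proof}

We now count the work in any initial part of the phase. We use the following quantities.
\begin{itemize}
\item $A$ is the number of augmentations, and $R$ is the total mass released.
\item $\Lambda$ is the total length of the blossoms in Expand steps.
\item $N$ is the number of tokens created. A token moved by a growth counts as a new one.
\item $\cD$ is the total decrease of $\Phi$ by balancing.
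\item $\cM$ is the sum, over all tokens, of the total variation of the level of the node holding the token.
\item $Q$ is the sum, over all adjustments, of the mass of the band and the mass of the nodes of the network whose status (live or dead) changes.
\end{itemize}
A shrunk node inherits the status of its heaviest part. The constants in the next lemma do not depend on $\alpha$.

\begin{lemma}\label{lem:count}
We have $\Delta^2R+\cD=O(\Delta^2m+\Delta A)$. Moreover $\Lambda,N=O(m+R)$, and
\[
\cM=O\Bigl(\frac{\cD}{\kappa\sigma}+A+\Delta N\log m\Bigr),\qquad
Q=O\Bigl(m\rho^2+N\log m+\frac{\cM}{\eta}\Bigr).
\]
\end{lemma}
\begin{proof}
\emph{Blossoms and tokens.} An expanded blossom either existed at the start of the phase, or was formed in an even node and survived the release of that node. In the second case it lies in a blossom $v$ that was formed in that node and got a positive dual, so that $v$ had mass at least $10^4\vol(v)$. Later growth preserves this amount of mass. The blossoms inside a set of $k$ vertices have total length at most $2k$. Therefore
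\begin{equation}\label{eq:Lambda}
\Lambda\le2n+2R/10^4 .
\end{equation}
Mass disappears only in releases and expansions, so at most $R+\beta m+100\Lambda$ tokens are fed. Each growth registers a new end, so there are at most $R+\beta m$ growths. Hence $N=O(m+R)$. By the usual doubling argument, the mass outside the heaviest part, summed over all shrinks, is $O(N\log m)$.

\emph{Movement.} It suffices to count decreases of levels, since the increases exceed them by at most $\Delta N$. Balancing contributes $O(\cD/(\kappa\sigma))$. Feeding contributes at most $\Delta$ per token, and an augmentation at most $3$. A shrink contributes at most $2\Delta$ times the mass outside the heaviest part, because $z\ge0$. A release lowers $z$ on the remaining nodes by $\fin(T)=d(T)-z(T)$ in total. Here $d(T)\le\Delta w(T)$, and the negative part of $z$ was created by the preceding step and its balancing. This gives the bound on $\cM$.

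\emph{Bands.} Divide the adjustments into $O(\rho^2)$ \emph{sweeps}, within which $\theta$ rises by $10\eta$ at a time. At each adjustment a token is above, in, or below the band. Say that it \emph{rises} if it is in or below the band at one adjustment, and in or above the band at the next adjustment of the same sweep. Its level then increases by at least $4\eta$, so there are at most $\cM/(4\eta)$ rises. Between rises, a token is first above the band, then in it at most once, and then below it. Outside the band its position determines its status. Thus it contributes $O(1)$ to $Q$ per sweep, per rise, and per shrink in which it is not in the heaviest part. This gives the bound on $Q$.

\emph{Energy.} Outside balancing, $\Phi$ changes as follows.
\begin{itemize}
\item The derivative of $w\psi(z/w)$ with respect to $w$ is $(\Delta^2-p^2)/2$ at level $p$. While a token is fed we have $p\ge0.96\Delta$, so it adds at most $0.04\Delta^2$.
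\item Growing does not raise $\Phi$. Shrinking does not raise the node terms, by convexity.
\item The nodes and tokens created by expansions add at most $200\Delta^2\Lambda$.
\item An augmentation raises the node terms by at most $3\Delta$.
\item A release removes node terms of total value at least $\Delta^2w(T)/2-\Delta z(T)$. It raises the others by at most $\Delta(d(T)-z(T))$. The net decrease is at least $\Delta^2w(T)/4$.
\item Tolls add $O(L^2\mu Q)$, by Lemma~\ref{lem:level}.
\item Removing an active arc adds $O(\mu\log m)$. Shrinks and releases remove $O(N)$ arcs. When move 4 activates an arc $av$, we have $\fout(a)\le2$ and all flows are $\Omega(\sigma)$. So an odd node has $O(1/\sigma)$ active arcs, apart from the $O(N)$ arcs created by growths and expansions. Hence Expand (b) removes $O(A/\sigma+N)$ arcs in total.
\end{itemize}
The energy starts at $0$ and is always at least $-O(\mu m\log m)$. With \eqref{eq:Lambda} we obtain
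\[
\Delta^2R/8+\cD\le O(\Delta^2m+\Delta A+L^2\mu Q).
\]
Since $\sigma=\kappa\eta/L^3$ and $\eta\le\Delta/\rho$, the bounds on $Q$ and $\cM$ give
\[
L^2\mu Q\le O(\Delta^2m)+O(\cD/L)+o(\Delta A+\Delta^2N).
\]
The terms in $\cD$ and $R$ are absorbed by the left side.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Let $t'$ be the final number of exposed nodes. Then $A\le t-t'$ and $t'\le(\beta+1)\Delta m+\Delta R/4$. By Lemma~\ref{lem:count}, $t'\le\beta'(\alpha t+t-t')$ for a constant $\beta'$ independent of $\alpha$. Choosing $\alpha\le1/(2\beta')$ gives $t'\le(1-1/(2\beta'+2))t$.

As $A\le t=O(\Delta m)$, we have $R,\Lambda,N=O(m)$ and $\cD=O(\Delta^2m)$. Each of $\cD/\mu$, $\cM/\sigma$, $A/\sigma$ and $Q$ is therefore at most $m^{1+o(1)}\rho^2$. It remains to charge the work to these quantities, up to a factor $m^{o(1)}$.

Balancing is covered by Lemma~\ref{lem:balance}. The rank tests of an augmentation cost $(j+1/\Delta)m^{o(1)}$. A test that ends in a shrink, and the construction of the blossom, are charged to $\Lambda$ and to the arcs that become internal. The cuts and flows in adjustments and releases are charged to $Q$ and $R$. In a shrink we reattach only the arcs of the parts other than the heaviest. In an expansion we reattach only the arcs of the children other than the largest, so each arc is moved $O(\log m)$ times while it is active.

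We must also find applicable steps and moves without scanning large odd or free nodes. As in \cite{GMG86}, keep the vertices of each node in a balanced tree in which every blossom is an interval. Shrinking and expanding take $O(1)$ splits and joins per child. While the status of a node is fixed, $Y$ on it is a linear function of the number of adjustments and needs no update. File each registered end at the other end of its edge, together with the status and estimate of its node. Half-edges are filed separately at their own end. The records of a node are rewritten when its status or estimate changes, or when it is shrunk without being the heaviest part. This makes $O(Q+\cM/\sigma+N\log m)$ changes.

The records at one node that have the same status have slacks that change at the same rate. For each status, let the tree maintain the two smallest slack values among the records that are not active arcs, and the largest estimate for each value. Records of internal edges are discarded when they appear there. This tells us whether Scan or move 4 applies at the node, and when its next record becomes tight. We keep these answers in global queues. An edge that becomes tight leaves a live even node and does not lead to a live odd node. So before the next adjustment its record is rewritten or removed, or the node holding it changes. That change pays for the queue event. Finally, search trees of the live and the dead nodes, ordered by estimates, give the bands and the changes of status.

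The total time is $m^{1+o(1)}\rho^2=m^{1+o(1)}(n/t)^{2/3}$.
\end{proof}

\subsection{The scaling algorithm}\label{sec:scaling}
Following \cite{DPS18}, each scale dissolves the large blossoms and leaves a few vertices to be matched at the very end. We rebuild the small blossoms recursively.

\begin{theorem}\label{thm:matching}
In a graph with $n$ vertices, $m\ge n$ edges and integer costs of magnitude at most $W$, a minimum cost cover can be found deterministically in time $m^{1+o(1)}n^{2/5}\log^2W$. The same holds for a maximum weight matching, and for a minimum weight perfect matching if one exists.
\end{theorem}
\begin{proof}
The last two problems are covers with free or prohibitively expensive half-edges. Multiply all costs by $n+1$. It then suffices to solve the instance in the sense of Section~\ref{sec:prelim}.

Reveal the costs bit by bit, in $O(\log(nW))$ scales. At scale $0$ all costs are $0$ or $-1$, and the half-edges with $y_v=-1$ solve the instance. We shall lower the costs of some half-edges along the way, and $\mathrm{opt}$ refers to the current costs. Call a blossom \emph{large} if it has at least $\beta''n^{3/5}$ vertices, for a suitable constant $\beta''$. At the end of each scale the current instance is solved, and the duals of the large blossoms sum to at most $n$. The next scale is as follows.
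\begin{enumerate}
\item Double the costs and the duals, and add the next bit to each cost. Slacks remain nonnegative. The previous cover shows that $\mathrm{opt}\le|y|+3n$.
\item Delete the large blossoms, keeping their small descendants. Slacks do not decrease, and $|y|$ falls by at most $2n$.
\item For each remaining maximal blossom $B$, solve the instance induced on $B$ in which the half-edge at $v$ costs $Y(v)$. Replace the dual inside $B$ by the result. No $Y(v)$ increases, so all slacks remain nonnegative, and all cycle edges are tight again. By weak duality, the old sum of $y$ inside $B$ is at most the optimum of this instance. So the sum falls by at most $|B|$. Now $\mathrm{opt}-|y|\le6n$.
\item Starting from the empty partial solution, apply Lemma~\ref{lem:phase} until at most $n^{2/5}$ nodes are exposed.
\item In each exposed node choose a vertex $v$, lower the cost of its half-edge to $Y(v)$, and match it.
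\end{enumerate}
The number of exposed nodes falls geometrically in step 4. This step therefore takes time $m^{1+o(1)}n^{2/5}$ and makes at most $\beta''n^{3/5}$ dual steps, which defines $\beta''$. A dual step raises at most $n^{2/5}/\beta''$ large blossoms, so their duals again sum to at most $n$. At scale $i$ we have $Y(v)\le2^i$ and $\sum_vY(v)\ge|y|\ge-4n2^i$. Hence all numbers have $O(\log(nW))$ bits.

After the last scale, restore the true costs of the lowered half-edges and remove them from the solution. This keeps the dual feasible and exposes $O(n^{2/5}\log(nW))$ nodes. We match them by Lemma~\ref{lem:search}.

The instances in step 3 are disjoint and have $O(n^{3/5})$ vertices each. We solve them by the same algorithm. Their own subinstances have $O(n^{9/25})$ vertices, and we solve these by Lemma~\ref{lem:search} alone. Since $9/25<2/5$, the total time is $m^{1+o(1)}n^{2/5}\log^2W$.
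\end{proof}

The main result now follows.

\begin{theorem}\label{thm:main}
For total edge capacity $C$ and integer weights of magnitude at most $W$, a maximum weight H-matching of $(G,\cl,b,c)$ can be found deterministically in time $O(|V|)+C^{7/5+o(1)}\log^2W$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:matching} to the graph of Lemma~\ref{lem:reduction}.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:conclusion}
We have solved the weighted hierarchical $b$-matching problem with exponent $7/5$ in the total edge capacity, for integer weights and any hierarchy. The hierarchy itself costs only polylogarithmic factors. The gain comes from performing $K$ dual steps of Edmonds' method at the cost of about $K^{2/3}$ passes over the graph.

Two questions remain. The first is whether the dependence on the edge capacities can be made polylogarithmic with the same exponent. Our scaling analysis pays for every unit of capacity. The second is whether the weighted problem can be solved in almost-linear time. Our bound balances $m\rho^2$, the cost of keeping the levels accurate, against $mK/\rho$, the cost of sliding the threshold.

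\begin{thebibliography}{99}
\bibitem{Ans87} R.~P. Anstee. A polynomial algorithm for $b$-matchings: an alternative approach. \emph{Information Processing Letters} 24, 1987.
\bibitem{Ben64} V.~E. Bene\v s. Optimal rearrangeable multistage connecting networks. \emph{Bell System Technical Journal} 43, 1964.
\bibitem{BHR19} A.~Bernstein, J.~Holm and E.~Rotenberg. Online bipartite matching with amortized $O(\log^2n)$ replacements. \emph{J. ACM} 66, 2019.
\bibitem{BCKLPPSS23} J.~van den Brand, L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, S.~Sachdeva and A.~Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. \emph{FOCS}, 2023.
\bibitem{CKLMP24} L.~Chen, R.~Kyng, Y.~P. Liu, S.~Meierhans and M.~Probst Gutenberg. Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, $s$-$t$ shortest path, and minimum-cost flow. \emph{STOC}, 2024.
\bibitem{CGS15} M.~Cygan, H.~N. Gabow and P.~Sankowski. Algorithmic applications of Baur--Strassen's theorem: shortest cycles, diameter, and matchings. \emph{J. ACM} 62, 2015.
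\bibitem{DHZ20} R.~Duan, H.~He and T.~Zhang. A scaling algorithm for weighted $f$-factors in general graphs. \emph{ICALP}, 2020.
\bibitem{DPS18} R.~Duan, S.~Pettie and H.-H. Su. Scaling algorithms for weighted matching in general graphs. \emph{ACM Trans. Algorithms} 14, 2018.
\bibitem{Ed65a} J.~Edmonds. Paths, trees, and flowers. \emph{Canadian Journal of Mathematics} 17, 1965.
\bibitem{Ed65b} J.~Edmonds. Maximum matching and a polyhedron with $0,1$-vertices. \emph{J. Res. Nat. Bur. Standards} 69B, 1965.
\bibitem{EKSZ19} Y.~Emek, S.~Kutten, M.~Shalom and S.~Zaks. Hierarchical $b$-matching. arXiv:1904.10210, 2019.
\bibitem{Fuj80} S.~Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Mathematics of Operations Research} 5, 1980.
\bibitem{Gab18} H.~N. Gabow. Data structures for weighted matching and extensions to $b$-matching and $f$-factors. \emph{ACM Trans. Algorithms} 14, 2018.
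\bibitem{Gab23} H.~N. Gabow. A weight-scaling algorithm for $f$-factors of multigraphs. \emph{Algorithmica} 85, 2023.
\bibitem{GT91} H.~N. Gabow and R.~E. Tarjan. Faster scaling algorithms for general graph-matching problems. \emph{J. ACM} 38, 1991.
\bibitem{GMG86} Z.~Galil, S.~Micali and H.~N. Gabow. An $O(EV\log V)$ algorithm for finding a maximal weighted matching in general graphs. \emph{SIAM J. Computing} 15, 1986.
\bibitem{KLM20} K.~Kaparis, A.~N. Letchford and I.~Mourtos. On matroid parity and matching polytopes. \emph{Discrete Applied Mathematics} 284, 2020.
\bibitem{LLZ26} G.~Z. Li, J.~Li and J.~Zhang. Maximum cardinality matching in $n^{2+o(1)}$ time. arXiv:2610.40591, 2026.
\bibitem{Mad21} P.~Madarasi. The simultaneous assignment problem. arXiv preprint, 2021.
\bibitem{MV80} S.~Micali and V.~V. Vazirani. An $O(\sqrt{|V|}\,|E|)$ algorithm for finding maximum matching in general graphs. \emph{FOCS}, 1980.
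\bibitem{OAI26} OpenAI. Almost-linear-time maximum-cardinality matching in general graphs. Preprint, \texttt{github.com/openai/math}, 2026.
\bibitem{Pul73} W.~R. Pulleyblank. \emph{Faces of Matching Polyhedra}. PhD thesis, University of Waterloo, 1973.
\end{thebibliography}
\end{document}
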